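\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\mainmatter

\title{The worst phylogeny for quartet search trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The worst phylogeny for quartet search trees}
\institute{}

\maketitle

\begin{abstract}
Brown and Truszkowski reconstruct a phylogeny by inserting its $n$ taxa in random order, guided by a search tree that is never rebalanced. We ask which phylogeny is worst for this structure, and show that it is the caterpillar, on which the algorithm behaves like Quicksort. In every phylogeny, the depth of each pendant edge in the search tree is stochastically at most that of an end edge of the caterpillar. It follows that the largest expected height over all topologies is $\alpha\ln n-\beta\ln\ln n+O(1)$, where $\alpha\approx4.311$ and $\beta\approx1.953$ are the constants for random binary search trees; the previous bound was $203\ln n$. The caterpillar attains this height, and it is the unique topology that maximizes the expected number of quartet queries. The complete binary tree, on the other hand, is not the best case.
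\end{abstract}

\section{Introduction}

An incremental phylogeny algorithm must find, for each new taxon, the edge of the current tree on which it belongs. Brown and Truszkowski~\cite{BT} find this edge by descending a ternary search tree that records the earlier insertions, asking one quartet query per level. A random insertion order keeps the search tree shallow for every true topology, but how shallow it is depends on the topology. When the phylogeny is a caterpillar, the taxa are linearly ordered and the search tree is essentially a random binary search tree. Can some other phylogeny make the search harder than sorting?

There are reasons to think so. A comparison with a random pivot usually discards a good fraction of the keys, while a quartet query may discard nothing, because all the remaining taxa may lie in one clade with the pivot. Also, with $j$ keys in random order, a given gap is adjacent to the last key with probability at most $2/j$. For an edge of a phylogeny, the corresponding probability can be $3/j$.

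We show that these effects never pay off. Our main tool is an exact comparison, valid for every $n$ and every topology, between the history of a pendant edge and a sequence of independent coin flips with probabilities $2/j$. From it we determine the worst-case expected height of the search tree to within an additive constant: it equals the height of a random binary search tree, including the $\ln\ln n$ term. We also find the exact worst-case expected number of queries, which is $2n\ln n-\Theta(n)$ and is attained only by the caterpillar.

After reviewing related work and giving definitions, we prove the comparison theorem. We then apply it to the height. Finally, we count the queries, both in the worst case and for two familiar kinds of trees.

\section{Related work}

Brown and Truszkowski~\cite{BT} prove that inserting taxon $i+1$ takes at most about $203\ln i$ queries with probability $1-o(i^{-4})$, and they conjecture that the true constants are far smaller. This is the best explicit bound we know for their structure. It also sets the length of the random walk in their error-tolerant algorithm. Our Corollary~\ref{cor-tails} replaces $203$ by $7.2$ at the same confidence.

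Deterministic algorithms for error-free data are due to Pearl and Tarsi~\cite{PT}, Kannan {\it et al.}~\cite{KLW} and Brodal {\it et al.}~\cite{BFPO}; see Emamjomeh-Zadeh and Kempe~\cite{EK} for an extension to noise. By computing balanced separators, such algorithms need only $n\log_2n+O(n)$ queries. We do not improve on that count: our subject is the structure that does no balancing. Its regions have at most two border nodes, a property that has since been studied under the names Steiner-closed~\cite{Bose} and 2-cut~\cite{BK}.

Read backwards, the insertions form a tree contraction in which leaves are removed in random order. Shun {\it et al.}~\cite{Shun} show that such contractions have logarithmic dependence depth with high probability, and they connect the case of lists to random binary search trees. We know of no sharp bound for general trees.

For random binary search trees, Devroye~\cite{Devroye} found the leading constant of the height, and Reed~\cite{Reed} found its expectation to within $O(1)$; see also Drmota~\cite{Drmota}. We use Reed's theorem for our lower bound. Our upper bound combines backwards analysis~\cite{Seidel} with the barrier method for branching processes~\cite{Bramson,Reed,ABR}. The subtrees of our search tree depend on an arbitrary phylogeny, so they do not have the self-similar law on which that method normally relies. The comparison theorem of Section~\ref{sec-edges} is what replaces it.

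\section{Definitions}

A {\em phylogeny} $T$ is an unrooted tree whose internal nodes have degree 3 and whose $n\ge3$ leaves are the taxa. An edge is {\em pendant} if it is incident with a leaf, and {\em internal} otherwise. For a set $S$ of at least two taxa, $T|S$ is the subtree spanned by $S$, with nodes of degree 2 suppressed. A taxon $x\notin S$ {\em lands on} the edge $e$ of $T|S$ if $T|(S\cup\{x\})$ arises by subdividing $e$ and attaching $x$ to the new node.

A {\em caterpillar} is a phylogeny in which every internal node is adjacent to a leaf. Its taxa can be numbered $x_1,\ldots,x_n$ so that it induces the quartet $x_ax_b|x_cx_d$ whenever $a<b<c<d$. Every restriction of a caterpillar to three or more taxa is a caterpillar.

Throughout, $\alpha=4.311\ldots$ is the solution greater than 2 of $\alpha\ln(\alpha/2)=\alpha-1$, and
\[
z=\frac{\alpha}{2}=2.155\ldots,\qquad \beta=\frac{3}{2\ln z}=1.953\ldots.
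\]
The letter $C$ denotes an absolute constant, which may change from line to line.

\subsection{Search tree}

We recall the construction of~\cite{BT}. Let $\pi$ be a uniformly random order of the taxa, and let $T_i=T|\{\pi_1,\ldots,\pi_i\}$. The search tree $Y_i$ is a rooted ternary tree whose leaves correspond to the edges of $T_i$. We start with the single edge $T_2$ and the single node $Y_2$. At step $i\ge3$, taxon $\pi_i$ lands on an edge of $T_{i-1}$, which is replaced by three edges meeting at a new node $u_i$. The leaf of $Y_{i-1}$ for the old edge receives three children, one for each new edge.

The {\em depth} of an edge of $T_i$ is the number of proper ancestors of its leaf in $Y_i$. One quartet query at each of these ancestors directs a new taxon to the correct child. So for $i\ge4$, the number $D_i$ of queries used to insert $\pi_i$ is the depth of the edge of $T_{i-1}$ on which it lands. We write $Q=D_4+\cdots+D_n$ for the total number of queries, $H_i$ for the largest depth in $Y_i$, and $H=H_n$ for the {\em height}.

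The depth $H_i$ is always attained by a pendant edge. Indeed, a deepest leaf of $Y_i$ has two siblings that are also leaves. These three correspond to the edges created at one step $j$, and one of them is the pendant edge of $\pi_j$.

\subsection{Hits}

Fix an edge $e$ of $T$. We trace it back through the insertions, starting from $e_n=e$. If the edge $e_j$ of $T_j$ is incident with $u_j$, we call step $j$ a {\em hit}, and let $e_{j-1}$ be the edge on which $\pi_j$ landed. Otherwise, $e_{j-1}=e_j$. Step 3 is always a hit. The {\em hit set} $X$ of $e$ consists of the hits in $\{4,\ldots,n\}$, so
\begin{equation}\label{eq-depth}
\text{the depth of $e_i$ in $Y_i$ is } 1+|X\cap[4,i]| .
\end{equation}
Step $n$ is a hit exactly when $\pi_n$ is adjacent in $T$ to an endpoint of $e$. Given $\pi_n$, the other taxa are in uniformly random order, and $X\setminus\{n\}$ is the hit set of $e_{n-1}$ in $T_{n-1}$.

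\begin{definition}
For $A,B\subseteq\{4,\ldots,n\}$, write $A\preceq B$ if $|A\cap(i,n]|\le|B\cap(i,n]|$ for every $i$. A real function $F$ on these sets is {\em monotone} if $A\preceq B$ implies $F(A)\le F(B)$.
\end{definition}

Thus a monotone function does not decrease when we add a hit or move a hit to a later step. Let $R_n$ be the random set that contains each $j\in\{4,\ldots,n\}$ independently with probability $2/j$.

\section{A comparison theorem for single edges}
\label{sec-edges}

Consider the pendant edge of the end taxon $x_1$ of a caterpillar. Exactly two choices of $\pi_n$ give a hit, and in every case $e_{n-1}$ is an end edge of a smaller caterpillar. Its hit set is therefore distributed as $R_n$. No pendant edge of any phylogeny does worse.

\begin{theorem}\label{thm-compare}
Let $X$ be the hit set of an edge $e$ in a phylogeny with $n$ taxa, and let $F$ be monotone and nonnegative. If $e$ is pendant, then $E[F(X)]\le E[F(R_n)]$. If $e$ is internal, then $E[F(X)]\le 2E[F(R_n)]$.
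\end{theorem}

The factor 2 cannot be improved: for the internal edge of a quartet, step 4 is always a hit, while $\Pr[4\in R_4]=1/2$.

A step-by-step coupling does not prove the theorem, since an internal edge can have three adjacent leaves. However, a pendant edge can become internal, as we trace it back, only at a step where its chance of a hit was $1/j$ instead of $2/j$. We carry this saving through the induction as a negative term.

\begin{definition}
A function $G$ {\em lags} $F$ if $G(B)\le F(A)$ whenever $A\subseteq B$ and $|B\setminus A|\le1$.
\end{definition}

The zero function lags every nonnegative function, so Theorem~\ref{thm-compare} follows from the next lemma.

\begin{lemma}\label{lem-lag}
Let $X$ be the hit set of an edge $e$ in a phylogeny with $n$ taxa, and let $F$ be monotone.
\begin{enumerate}
\item If $e$ is pendant, then $E[F(X)]\le E[F(R_n)]$.
\item If $e$ is internal and $G$ lags $F$, then $E[F(X)]\le 2E[F(R_n)]-E[G(R_n)]$.
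\end{enumerate}
\end{lemma}

\begin{proof}
We prove both claims by induction on $n$. For $n=3$, both $X$ and $R_n$ are empty and there is no internal edge. Let $n\ge4$. For $A\subseteq\{4,\ldots,n-1\}$, put $F_0(A)=F(A)$ and $F_1(A)=F(A\cup\{n\})$. Both functions are monotone, and $F_0\le F_1$. Moreover, $F_0$ lags $F_1$, because $B\preceq A\cup\{n\}$ whenever $B\subseteq\{4,\ldots,n-1\}$ is $A$ with at most one element added. With $a_t=E[F_t(R_{n-1})]$, we have
\[
nE[F(R_n)]=(n-2)a_0+2a_1 .
\]
Let $v(x)=E[F(X)\mid\pi_n=x]$, so that $nE[F(X)]=\sum_xv(x)$. If $x$ gives a hit, then $v(x)$ is the expectation of $F_1$ on the hit set of $e_{n-1}$. If not, it is the expectation of $F_0$ on that set, and $e_{n-1}$ is pendant exactly when $e$ is.

Suppose first that $e$ is pendant, with internal endpoint $u$. Each taxon $x$ not adjacent to $u$ has $v(x)\le a_0$ by induction. If $u$ is adjacent to two leaves, deleting either gives a hit and makes $e_{n-1}$ pendant, so both have $v(x)\le a_1$. If $u$ is adjacent to only one leaf, deleting it gives a hit and makes $e_{n-1}$ internal. The second claim, applied to $F_1$ and the lagging function $F_0$, gives $v(x)\le2a_1-a_0$ for this leaf. In both cases, $\sum_xv(x)\le(n-2)a_0+2a_1$, which proves the first claim.

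Now suppose that $e$ is internal. Define $G_0$ and $G_1$ from $G$ as we did for $F$; then $G_t$ lags $F_t$. Put $b_t=E[G_t(R_{n-1})]$ and $w_t=2a_t-b_t$. We must show that
\begin{equation}\label{eq-goal}
\sum_xv(x)\le(n-2)w_0+2w_1 .
\end{equation}
A taxon $x$ that gives no hit has $v(x)\le w_0$ by induction. Since $F_0\le F_1$, it also has $v(x)\le w_1$.

The edge $e$ divides the taxa into two sides. Consider the side of the endpoint $u$, and suppose it has $s$ taxa. We show that their values $v(x)$ sum to at most $(s-1)w_0+w_1$; adding the two sides then gives~(\ref{eq-goal}).
\begin{itemize}
\item If $u$ is adjacent to no leaf, no taxon on this side gives a hit. We bound one of the values by $w_1$ and the rest by $w_0$.
\item If $u$ is adjacent to one leaf, deleting it gives a hit and leaves $e_{n-1}$ internal. Its value is at most $w_1$, and the rest are at most $w_0$.
\item If $u$ is adjacent to two leaves, then $s=2$. Deleting either gives a hit and makes $e_{n-1}$ pendant, so the two values sum to at most $2a_1=w_1+b_1$. As $G$ lags $F$, we have $G_0\le F_0$ and $G_1\le F_0$. Hence $b_0+b_1\le2a_0$, that is, $b_1\le w_0$.
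\end{itemize}
This proves the second claim. \qed
\end{proof}

\subsection{The cost of one insertion}

Theorem~\ref{thm-compare} already gives explicit bounds. Let $\psi(c)=c\ln(c/2)-c+2$, which is positive for $c>2$.

\begin{corollary}\label{cor-tails}
The following hold for every phylogeny, every $c>2$ and every $y\ge0$.
\begin{enumerate}
\item $\Pr[D_{i+1}\ge c\ln i]\le2i^{-\psi(c)}$ for $3\le i<n$.
\item $\Pr[H\ge\alpha\ln n+y]\le z^{-y}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\lambda\ge1$, the function $F(A)=\lambda^{1+|A|}$ is monotone, and
\[
E[F(R_i)]=\lambda\prod_{j=4}^i\Bigl(1+\frac{2(\lambda-1)}{j}\Bigr)\le\lambda\,(i/3)^{2(\lambda-1)}\le i^{2(\lambda-1)} .
\]
Condition on the set $\{\pi_1,\ldots,\pi_i\}$ and on $\pi_{i+1}$. This fixes $T_i$ and the edge on which $\pi_{i+1}$ lands, and leaves the order of the first $i$ taxa uniform. By Theorem~\ref{thm-compare}, $E[\lambda^{D_{i+1}}]\le2i^{2(\lambda-1)}$. Markov's inequality with $\lambda=c/2$ gives the first claim. Summing over the $n$ pendant edges with $\lambda=z$ gives $E[z^H]\le n^{\alpha-1}=z^{\alpha\ln n}$, and the second claim follows. \qed
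\end{proof}

Since $\psi(7.2)>4$, inserting $\pi_{i+1}$ takes at most $7.2\ln i$ queries with probability $1-o(i^{-4})$.

\section{The height of the tallest search tree}

The union bound in Corollary~\ref{cor-tails} is wasteful, because a branch that becomes deep early is counted once for each of its descendants. Theorem~\ref{thm-compare} controls the whole history of an edge, so we can count each such branch only when it first becomes too deep.

\begin{theorem}\label{thm-height}
For every phylogeny with $n$ taxa and every $y\ge0$,
\[
\Pr[H>\alpha\ln n-\beta\ln\ln n+y]\le C(1+y)z^{-y}.
\]
For the caterpillar, $E[H]\ge\alpha\ln n-\beta\ln\ln n-C$. In particular, the maximum of $E[H]$ over all phylogenies with $n$ taxa is $\alpha\ln n-\beta\ln\ln n+O(1)$.
\end{theorem}

We prove a random walk estimate first, then the upper bound, and then the lower bound.

\subsection{Random walk below a curve}

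Estimates like the following are standard~\cite{PP}. For completeness we give a short proof, using an optional stopping argument of the kind found in~\cite{DSW}. We need Harris's inequality~\cite{Harris}: nonnegative functions $f$ and $g$ of independent real variables satisfy $E[fg]\ge E[f]E[g]$ if both are nondecreasing, or both nonincreasing, in each variable.

\begin{lemma}\label{lem-walk}
Let $S_r=\sum_{i=1}^r(\eta_i-1)$, where the $\eta_i$ are independent exponential variables with mean 1. For all $m\ge1$ and $a\ge0$:
\begin{enumerate}
\item $\Pr[S_r\le3+2\ln(1+r)\text{ for all }r\le m]\le C/\sqrt m$.
\item $\Pr[S_r\ge-a\text{ for all }r\le m]\le C(1+a)/\sqrt m$.
\item $S_m$ lies in any given interval of length 1 with probability at most $C/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the central limit theorem, the positive and negative parts $S_m^+$ and $S_m^-$ both have expectation at least $c\sqrt m$, for a constant $c>0$.

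Let $f(r)=3+2\ln(1+r)$, let $\sigma$ be the first $r$ with $S_r>f(r)$, and write $\sigma\wedge m$ for $\min(\sigma,m)$. The exponential distribution is memoryless, so given $\sigma$, the overshoot $S_\sigma-f(\sigma)$ has mean 1. Since $E[S_{\sigma\wedge m}]=0$,
\[
E[f(m)-S_m;\ \sigma>m]=f(m)\Pr[\sigma>m]+E[S_\sigma;\ \sigma\le m]\le E[f(\sigma\wedge m)]+1 .
\]
The left side is at least $E[S_m^-;\ \sigma>m]$, which is at least $c\sqrt m\Pr[\sigma>m]$ by Harris's inequality. Using $f(\sigma\wedge m)\le f(m)$, we get $\Pr[\sigma>m]=O(\ln(m+1)/\sqrt m)$, so $E[f(\sigma)]$ is finite. Using $f(\sigma\wedge m)\le f(\sigma)$ instead now gives the first claim.

Next, let $\sigma$ be the first $r$ with $S_r<-a$. Then $S_\sigma\ge-a-1$, and the same argument gives
\[
c\sqrt m\Pr[\sigma>m]\le E[S_m+a;\ \sigma>m]\le a+1 .
\]
Finally, $S_m+m$ has a gamma density, whose maximum is $O(1/\sqrt m)$ by Stirling's formula. \qed
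\end{proof}

\subsection{The first time the tree is too tall}

We now prove the upper bound in Theorem~\ref{thm-height}.

\begin{proof}
Let $L=\ln n$ and $K=\lfloor\alpha L-\beta\ln L+y\rfloor$; we must bound $\Pr[H>K]$. For $1\le k\le K$, define
\[
g(k)=\beta\ln\frac{K+1}{K+1-k},\qquad s_k=\frac{k-y+g(k)}{\alpha},
\]
and let $m_k=\min(n,\max(3,\lfloor\exp s_k\rfloor))$. These sequences are nondecreasing. Since $K+1>\alpha L-\beta\ln L\ge3L$, we have $\alpha s_K\ge\alpha L-1+\beta\ln3>\alpha L$, and so $m_K=n$. Hence, if $H>K$, there is a least $k$ with $H_{m_k}>k$. Let $p_k$ be the probability that this least index exists and equals $k$.

We may assume that $m_k>3$ and that $m_l<m_k$ for all $l<k$, since otherwise $p_k=0$. Then $m_k\le\exp s_k$, and $\exp s_l<m_l+1$ for $l<k$.

If the least index is $k$, some pendant edge of $T_{m_k}$ has depth at least $k+1$, while $H_{m_l}\le l$ for all $l<k$. By~(\ref{eq-depth}), its hit set $X$ in $T_{m_k}$ satisfies
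\begin{equation}\label{eq-event}
|X|\ge k\qquad\text{and}\qquad|X\cap(m_{k-r},m_k]|\ge r\quad\text{for }1\le r<k .
\end{equation}
The indicator of~(\ref{eq-event}) is monotone. Condition on the set of the first $m_k$ taxa, and apply Theorem~\ref{thm-compare} to each of the $m_k$ pendant edges of $T_{m_k}$. This gives
\begin{equation}\label{eq-union}
p_k\le\exp(s_k)\Pr[R_{m_k}\text{ satisfies (\ref{eq-event})}] .
\end{equation}
The phylogeny plays no further part.

We generate $R_{m_k}$ from a Poisson process of rate 1 on the real line. Let $\tau(j)=\ln(j(j-1))$, and include $j$ if the process has a point in $(\tau(j-1),\tau(j)]$; this happens with probability exactly $2/j$. We have $\tau(3)>0$ and $\tau(m_k)\le2s_k$. Also $\tau(m_l)\ge2s_l-1$ for $l<k$, because $\ln\frac{(m+1)^2}{m(m-1)}<1$ when $m\ge3$. Let $\Gamma_r$ be the distance from $2s_k$ to the $r$th point on its left. Then~(\ref{eq-event}) implies that $\Gamma_k\le2s_k$, and that $\Gamma_r\le2(s_k-s_{k-r})+1$ for $1\le r<k$. In terms of
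\[
S_r=z\Gamma_r-r\qquad\text{and}\qquad W=g(k)-y-S_k,
\]
these inequalities define the event
\[
\mathcal E=\{W\ge0,\text{ and }S_r\le g(k)-g(k-r)+z\text{ for }1\le r<k\}.
\]

The increments of $z\Gamma_r$ are independent exponential variables with mean $z$. Let $\widetilde{\Pr}$ and $\widetilde E$ refer to the law under which they have mean 1, so that $S_r$ is the walk of Lemma~\ref{lem-walk}. With $\theta=1-1/z>0$, the likelihood ratio of the first $k$ increments is
\[
z^{-k}\exp(\theta(k+S_k))=z^{-k}\exp(\theta\alpha s_k-\theta W).
\]
Since $\theta\alpha+1=\alpha-1=\alpha\ln z$ and $\beta\ln z=3/2$, inequality~(\ref{eq-union}) becomes
\begin{align}
p_k&\le z^{\alpha s_k-k}\,\widetilde E[\exp(-\theta W);\ \mathcal E]\notag\\
&=z^{-y}\Bigl(\frac{K+1}{K+1-k}\Bigr)^{3/2}\widetilde E[\exp(-\theta W);\ \mathcal E].\label{eq-tilt}
\end{align}

We claim that for every integer $w\ge0$,
\begin{equation}\label{eq-ballot}
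\widetilde{\Pr}[\mathcal E,\ w\le W<w+1]\le C(1+y+w)k^{-3/2}.
\end{equation}
This is trivial for $k\le2$. Otherwise, let $m=\lfloor k/3\rfloor$, and split the increments into the first $m$, the last $m$, and the rest. Suppose the event in~(\ref{eq-ballot}) occurs. Since $g(k)-g(k-r)\le\beta\ln(1+r)$, the first block satisfies $S_r\le3+2\ln(1+r)$ for all $r\le m$. Since $g\ge0$, the last block, read backwards, satisfies
\[
S_k-S_{k-i}\ge(g(k)-y-W)-(g(k)+z)\ge-(y+w+4)\qquad\text{for }1\le i\le m .
\]
Given these two blocks, the sum of the middle block must lie in a specified interval of length 1. The blocks are independent, so the three parts of Lemma~\ref{lem-walk} give~(\ref{eq-ballot}).

Summing over $w$, the expectation in~(\ref{eq-tilt}) is at most $C(1+y)k^{-3/2}$. Therefore
\[
\Pr[H>K]\le\sum_{k=1}^Kp_k\le C(1+y)z^{-y}\sum_{k=1}^K\Bigl(\frac1k+\frac1{K+1-k}\Bigr)^{3/2},
\]
and the last sum is bounded by an absolute constant. \qed
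\end{proof}

\subsection{The caterpillar is this tall}

Let $h_m$ be the height of a binary search tree built from $m$ keys in uniformly random order. Reed~\cite{Reed} proved that $E[h_m]=\alpha\ln m-\beta\ln\ln m+O(1)$ as $m\to\infty$. We use this to prove the lower bound in Theorem~\ref{thm-height}.

\begin{proof}
We may assume $n\ge4$. Let the first four taxa be $x_a,x_b,x_c,x_d$, where $a<b<c<d$. The taxa that land on the internal edge of $T_4$ are the $M=c-b-1$ taxa strictly between $x_b$ and $x_c$, and they arrive in uniformly random order. Each of them subdivides the edge that joins the attachment nodes of its current predecessor and successor. So their nodes in $Y_n$ form a random binary search tree with $M$ keys, and Reed's theorem gives
\[
E[H\mid M]\ge\alpha\ln(M+1)-\beta\ln\ln n-C .
\]
For each $m$, we have $\Pr[M=m]=\binom{n-1-m}{3}/\binom n4\le4/n$. Hence
\[
E\Bigl[\ln\frac n{M+1}\Bigr]\le\frac4n\sum_{i=1}^n\ln\frac ni\le4,
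\]
and the bound follows. \qed
\end{proof}

\section{Counting all the queries}

For the total number of queries, the caterpillar is exactly the worst case.

\begin{theorem}\label{thm-total}
For every phylogeny with $n\ge4$ taxa,
\[
E[Q]\le2(n-1)\sum_{j=1}^n\frac1j-\frac{25n-31}{6},
\]
with equality if and only if the phylogeny is a caterpillar.
\end{theorem}

To prove this, we charge each query to a pair of taxa. Call two taxa {\em close} in a phylogeny if the path between them has at most two internal nodes, and let $\nu(T)$ be the number of close pairs in $T$.

\begin{lemma}\label{lem-pairs}
$Q$ is the number of pairs $3\le j<i\le n$ such that $\pi_j$ and $\pi_i$ are close in $T|\{\pi_1,\ldots,\pi_j,\pi_i\}$.
\end{lemma}

\begin{proof}
The search for $\pi_i$ asks a query at the node of the search tree that was given children at step $j$ exactly when $\pi_i$ and $\pi_j$ land on the same edge of $T_{j-1}$. Add both taxa to $T_{j-1}$. If they land on the same edge, the only possible internal nodes on the path between them are the two new ones. If they do not, the path contains both new nodes and an internal node of $T_{j-1}$. \qed
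\end{proof}

\begin{lemma}\label{lem-close}
If $T$ has $m\ge5$ taxa, then $\nu(T)=m+1$ if $T$ is a caterpillar, and $\nu(T)\le m$ otherwise.
\end{lemma}

\begin{proof}
The internal nodes that are adjacent to leaves induce a union of disjoint paths, and close taxa are attached to the same path. Consider such a path with $t$ nodes. Only an end of it can be adjacent to two leaves.

If no node of the path is, then it carries $t$ taxa and $t-1$ close pairs. If exactly one is, it carries $t+1$ taxa, with one close pair when $t=1$ and $1+2+(t-2)=t+1$ close pairs when $t\ge2$. If two are, then $T$ is a caterpillar and $t=m-2\ge3$, so there are $2+4+(t-3)=m+1$ close pairs. Every caterpillar is of this last kind. \qed
\end{proof}

We can now prove Theorem~\ref{thm-total}.

\begin{proof}
For $j<i$, the set $\{\pi_1,\ldots,\pi_j,\pi_i\}$ is a uniformly random set of $j+1$ taxa, and $\{\pi_j,\pi_i\}$ is a uniformly random pair within it. All six pairs of a quartet are close. Lemmas~\ref{lem-pairs} and~\ref{lem-close} therefore give
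\[
E[Q]=\sum_{j=3}^{n-1}(n-j)\frac{E[\nu(T_{j+1})]}{\binom{j+1}2}\le(n-3)+\sum_{j=4}^{n-1}(n-j)\Bigl(\frac4j-\frac2{j+1}\Bigr),
\]
and the right side sums to the stated expression. Equality holds for a caterpillar. Any other phylogeny has $n\ge6$, and its term for $j=n-1$ is strictly smaller. \qed
\end{proof}

\subsection{The balanced tree is not the best}

Since the least balanced phylogeny is the worst, one might expect the most balanced to be the best. In fact, it needs more queries than a typical phylogeny. Let $\kappa=\sum_{i\ge1}1/(2^i-1)=1.6066\ldots$.

\begin{theorem}\label{thm-examples}
If $T$ is chosen uniformly among the phylogenies on $n$ taxa, then $E[Q]=\frac32n\ln n+O(n)$. If $T$ is the complete binary tree with $n=2^h$ leaves and its root suppressed, then
\[
E[Q]=(\kappa-\tfrac12)\,n\log_2n+O(n),
\]
which is about $1.597\,n\ln n$.
\end{theorem}

\begin{proof}
Restrictions of a uniformly random phylogeny are uniformly random. So, given $\pi$ and $T_j$, a later taxon lands on a uniformly random one of the $2j-3$ edges of $T_j$. Three of these were created at step $j$. Hence $E[Q]=\sum_{j=3}^{n-1}3(n-j)/(2j-3)$, which gives the first claim.

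For the second, fix two taxa $x$ and $x'$, and let $S$ be the set of taxa that precede both in $\pi$. This set misses any given $b$ other taxa with probability $2/(b+2)$. Call the subtrees that hang off the path from $x$ to $x'$ its {\em side trees}. By Lemma~\ref{lem-pairs}, the pair is charged a query exactly when $|S|\ge2$ and at most two side trees meet $S$. We may ignore events of probability $O(1/n)$, since over all pairs they contribute $O(n)$. One such event is $|S|\le1$.

Suppose the lowest common ancestor of the pair has $M=2^l$ leaves below it. If $l=h\ge3$, three of the side trees have at least $n/8$ taxa each, so the pair is charged with probability $O(1/n)$. If $l<h$, there is an outer side tree with at least $n/2$ taxa, which meets $S$ with probability $1-O(1/n)$. The other side trees consist of two of size $M/2^i$ for each $i=2,\ldots,l$. The probability that at most one of these meets $S$ is
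\[
\frac2M+2\sum_{i=2}^l\Bigl(\frac2{M-M/2^i}-\frac2M\Bigr)=\frac2M\bigl(2\kappa-1-O(2^{-l})\bigr).
\]
There are $nM/4$ pairs for each $l$. Summing over $l=1,\ldots,h-1$ gives the claim. \qed
\end{proof}

\section{Conclusion}

We have shown that the search tree of Brown and Truszkowski pays essentially nothing for handling arbitrary phylogenies instead of linear orders. The caterpillar is exactly the worst case for the depth of a pendant edge and for the expected number of queries. For the expected height, it is the worst case to within an additive constant.

Two questions remain. First, can that additive constant be removed? We do not know whether the height for the caterpillar stochastically dominates the height for every other phylogeny of the same size. Theorem~\ref{thm-compare} treats one edge at a time, and a proof would seem to need a joint version.

Second, which phylogeny is the easiest? Every shape has $n!/2^{O(n)}$ distinct labellings and every query has three answers, so $E[Q]\ge n\log_3n-O(n)$ for all topologies. By Theorem~\ref{thm-examples}, the smallest possible coefficient of $n\ln n$ lies between $1/\ln3$ and $3/2$, and the complete binary tree does not attain it.

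\end{document}
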